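# INVARIANT QUANTILES OF MEANS OF A DIRICHLET PROCESS: FIVE GENERIC POINTS CHARACTERIZE THE CAUCHY LAW, FOUR NEVER DO

Claude

*Autonomous unpublished manuscript*

Let $\mathscr M_\theta$ be the distribution function of the mean of a Dirichlet process with parameter $\theta Q$. Cifarelli and Regazzini proved that a nondegenerate $Q$ is Cauchy if $\mathscr M_\theta(x)=Q(x)$ for all $\theta$ and all $x$. We determine how many points $x$ are needed when $\theta$ remains free. Five generic points at which $0<Q<1$ are enough, and no four points are. The same five functions $\theta\mapsto\mathscr M_\theta(x)$ identify every $Q$ whose sample means converge in law to a Cauchy law. For a non-Cauchy $Q$, the levels of the quantiles of $\mathscr M_\theta$ that do not move with $\theta$, if there are any, form a set $(p+d\mathbb Z)\cap(0,1)$, and every such set occurs.

*AMS subject classifications.* Primary 62E10, 60G57; secondary 30C80, 44A15.

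*Key words and phrases.* Cauchy distribution, characterization, Dirichlet process, identifiability, random means.

## 0. Introduction

Let $Y$ be the mean of a Dirichlet process with parameter $\theta Q$, where $\theta>0$ and $Q$ is a nondegenerate law on $\mathbb R$ with a finite logarithmic moment. Write $\mathscr M_\theta$ for the distribution function (df) of $Y$, and use one symbol for a law and its df. Yamato (1984) observed that a Cauchy $Q$ satisfies

$$\mathscr M_\theta(x)=Q(x)\tag{0.1}$$

for all $x$ and $\theta$. Cifarelli and Regazzini (1990) derived the converse from their explicit expression for $\mathscr M_\theta$.

Their proof uses only $\theta=1$ and $\theta=2$, and later work has continued to economize on $\theta$. Lijoi and Regazzini (2004) characterized the Cauchy laws with a single total mass. They also showed that any one df $\mathscr M_\theta$, with $\theta$ known, determines $Q$. Letac and Piccioni (2018) studied the equation $\mathscr M_\theta=\mathscr M_{\theta'}$ and settled, among other cases, that of integers differing by one or two. For fixed $\theta$, (0.1) is also a fixed point equation for a smoothing transform; see Alsmeyer and Meiners (2013). All these results use the whole df.

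We ask how far one can economize on $x$. One point is plainly too few. The centre of a symmetric law satisfies (0.1) when it is not an atom, and so does the origin for a Cauchy variable multiplied by an independent positive factor [cf. Hjort and Ongaro (2005)]. We know of no earlier result on finite sets of two or more points. The answer turns out to be arithmetic. Call $x$ *invariant, of level* $p\in(0,1)$, if $\mathscr M_\theta(x)=p$ for all $\theta$.

A. Three invariant points of levels $p_1<p_2<p_3$ force $Q$ to be Cauchy if and only if $(p_2-p_1)/(p_3-p_2)$ is irrational. We find all possible sets of invariant levels. For instance, there is a non-Cauchy law whose 99 percentiles are shared by every weighted mean of independent copies.

B. If the points are prescribed instead of the levels, the smallest number that suffices is five. Almost every five-point set works, for example $\{0,1,2,e,e^{\sqrt2}\}$. Every four-point set fails.

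C. The rigidity extends beyond (0.1). Suppose that the means of iid samples from $Q$ converge in law to a Cauchy law. Then, at the same five points, the functions $\theta\mapsto\mathscr M_\theta(x)$ distinguish $Q$ from every other law. Such $Q$ are dense in total variation.

In the positive statements it is enough to let $\theta$ run through the positive integers, whereas no finite set of pairs $(x,\theta)$ characterizes the Cauchy laws. We do not know whether C has an analogue for laws with a finite mean.

The proofs start by expressing $\mathscr M_\theta(x)$ through a curve in the complex plane that does not depend on $\theta$. This step rests on known ideas. Hannum, Hollander and Langberg (1981) reduced $\mathscr M_\theta(x)$ to the sign of a random variable which, as $\theta$ varies, is a Lévy process with completely monotone jumps. Up to a change of variable, our curve is the spine that Kwaśnicki (2019) attached to such processes and used as a contour of integration. We construct it by the fixed point method of Belinschi and Bercovici (2007). The main step is an asymptotic counterpart of the classical fact that a nonzero harmonic function cannot vanish on two lines meeting at an irrational multiple of $\pi$.

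Section 1 fixes notation. Section 2 introduces the curve and describes it near infinity. Section 3 contains the uniqueness theorem and the examples showing that it is sharp. Section 4 deduces A, B and C, and treats finite sets of masses and Pitman–Yor processes.

## 1. Preliminaries

Let $\mathscr Q$ be the class of nondegenerate laws with $\int\log(1+|v|)\,Q(dv)<\infty$. This moment condition is necessary and sufficient for the existence of $Y$ [Feigin and Tweedie (1989)]. All laws $Q,\tilde Q$ below belong to $\mathscr Q$, and a tilde marks objects attached to $\tilde Q$.

By Sethuraman (1994), $Y=\sum_l W_lV_l$, where the $V_l$ are iid with law $Q$ and independent of the stick-breaking weights $W_l$. The df $\mathscr M_\theta$ is continuous. Indeed, $Y=W_1V_1+(1-W_1)Y'$, with $W_1,V_1,Y'$ independent and $W_1$ beta distributed. Hence $\mathscr P(Y=x)=Q(\{x\})\mathscr P(Y'=x)$, and iteration gives zero.

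Let $\mathbb H$ be the open upper half-plane and $S_\delta=\{z\ne0:\delta\le\arg z\le\pi-\delta\}$. A limit as $z\to\infty$ is *nontangential* if it holds in each $S_\delta$, $\delta>0$. For $z\in\mathbb H$ put, with principal branches,

$$\Phi(z)=\int\log(z-v)\,Q(dv),\qquad F=e^\Phi,\qquad K(z)=F(z)-z.$$

Since $\Phi'$ is the Stieltjes transform of $Q$, the function $F$ determines $Q$. The Cifarelli–Regazzini identity states that

$$\mathscr E(z-Y)^{-\theta}=e^{-\theta\Phi(z)},\qquad z\in\mathbb H.\tag{1.1}$$

For imaginary $z$ this is Theorem 1 of Lijoi and Regazzini (2004), and it extends by analytic continuation.

To the Cauchy law $C(x)=\frac12+\frac1\pi\arctan\{(x-\mu)/\lambda\}$, $\lambda>0$, we attach the point $k=-\mu+i\lambda$. For this law $F(z)=z+k$, and

$$\arg(x+k)=\pi\{1-C(x)\},\qquad x\in\mathbb R.\tag{1.2}$$

Let $\mathscr A(C)$ be the class of laws whose characteristic function satisfies

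$$q(\tau)=1+i\mu\tau-\lambda|\tau|+o(\tau),\qquad\tau\to0.$$

These are the laws for which $(V_1+\dots+V_n)/n$ converges in law to $C$. Their tails are $O(1/|x|)$, so they lie in $\mathscr Q$. If $Q_0$ has a finite mean and $0<\varepsilon<1$, then $(1-\varepsilon)Q_0+\varepsilon C$ belongs to $\mathscr A(C')$ for some Cauchy $C'$. Thus the union of these classes is dense in total variation.

A set of reals is a *lattice set* if it is contained in $p+d\mathbb Z$ for some $p$ and some $d>0$. Throughout, $\Theta$ is a fixed subset of $[1,\infty)$ with $\sum_{\theta\in\Theta}1/\theta=\infty$. By Müntz's theorem, a bounded measurable function on $(0,1)$ that is orthogonal to all $t^{\theta-1}$, $\theta\in\Theta$, vanishes almost everywhere.

We shall study, for $\operatorname{Im}u\ge0$ and $0<t<1$, the equation

$$z=u+tF(z),\quad\text{or equivalently}\quad z=u+r\{u+K(z)\},\qquad r=\frac t{1-t}.\tag{1.3}$$

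Three remarks prepare for this.

**R₁.** *Both $F$ and $K$ map $\mathbb H$ into $\mathbb H$, and $F(z)/z\to1$ nontangentially.*

We have $0<\operatorname{Im}\Phi<\pi$. The limit follows by dominated convergence, since $\sin\delta\le|1-v/z|\le1+|v|$ for $z\in S_\delta$, $|z|\ge1$. Nevanlinna's representation then gives $\operatorname{Im}K\ge0$. Equality at one point would make $K$ a real constant and $Q$ degenerate.

**R₂.** *Let $u\to x\in\mathbb R$ with $\operatorname{Im}u\ge0$, and let $\zeta\in S_\delta$. Then $\zeta/F(u+\zeta)$ tends to $1$ if $\zeta\to\infty$, and to $0$ if $\zeta\to0$.*

The first limit is R₁. For the second, apply Fatou's lemma to

$$\log\frac{|F(u+\zeta)|}{|\zeta|}=\int\log\frac{|u+\zeta-v|}{|\zeta|}\,Q(dv).$$

The integrand is at least $\log\sin\delta$ and tends to infinity for $v\ne x$.

We mostly use R₂ in the following form. Suppose that $\zeta_n=t_nF(u_n+\zeta_n)$, with $\zeta_n\in S_\delta$, $u_n\to x$ and $t_n\to t\in(0,1]$. If $t<1$, a subsequence of $\zeta_n$ converges to a solution $\zeta\in S_\delta$ of $\zeta=tF(x+\zeta)$. If $t=1$, then $\zeta_n\to\infty$, because $\operatorname{Im}K>0$ rules out such a solution.

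**R₃.** *Equation (1.3) has at most one solution $z(u,t)$ in $\mathbb H$. A solution persists under small changes of $(u,t)$ and depends on them analytically. It exists whenever $u\in\mathbb H$.*

By R₁, the self-map $g=u+tF$ of $\mathbb H$ is not an automorphism. By Schwarz's lemma it has at most one fixed point, and $|g'|<1$ there, so the implicit function theorem applies. Suppose that $u\in\mathbb H$ and that there is no fixed point. The Denjoy–Wolff point of $g$ must then be $\infty$, because $\operatorname{Im}g\ge\operatorname{Im}u$. This forces $\operatorname{Im}g(z)\ge\operatorname{Im}z$, whereas $g(iy)/(iy)\to t<1$.

## 2. The df of the mean as a function of the total mass

For real $x$, the curve $t\mapsto z(x,t)$ carries the values $\mathscr M_\theta(x)$ for all $\theta$ at once.

**LEMMA 1.** *For all real $x$ and all $\theta>0$,*

$$1-\mathscr M_\theta(x)=\frac\theta\pi\int_0^1t^{\theta-1}a(x,t)\,dt,\tag{2.1}$$

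*where $a$ does not depend on $\theta$. If $z(x,t)$ exists, then $a(x,t)=\arg\{z(x,t)-x\}=\arg F(z(x,t))$. Otherwise $a(x,t)\in\{0,\pi\}$.*

PROOF. We first show that

$$\mathscr E\arg(u-Y)=\theta\int_0^1t^{\theta-1}\arg F(z(u,t))\,dt,\qquad u\in\mathbb H.\tag{2.2}$$

Let $Q$ have bounded support, so that $K$ is analytic at infinity. The path $t\mapsto z(u,t)$ lies in $u+\mathbb H$ and extends analytically to $t=0$, where it equals $u$. By (1.3), $\operatorname{Im}z\ge r\operatorname{Im}u$, and $dz/dr=(u+K)/(1-rK')$ stays bounded as $r\to\infty$. Integrating the derivative of $(z-u)^\theta(z-y)^{-\theta}$ along the path gives, for real $y$,

$$\frac1{u-y}=\theta\int(z-u)^{\theta-1}(z-y)^{-\theta-1}\,dz.$$

The integral converges absolutely, uniformly for bounded $y$.

Differentiation of (1.1) gives $\mathscr E(z-Y)^{-\theta-1}=e^{-\theta\Phi}\Phi'$. On the path, $z-u=tF$ and $\partial_tz=F\,\partial_uz$. Therefore

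$$\mathscr E\frac1{u-Y}=\theta\int_0^1t^{\theta-1}\,\partial_u\{\Phi(z(u,t))\}\,dt.$$

Since $0<\operatorname{Im}\Phi<\pi$, the derivative under the integral is locally bounded in $u$, uniformly in $t$. It follows that the two sides of (2.2) differ by a constant. Now take $u=iy$ with $y\to\infty$. Then $K(z)$ remains bounded and $\arg F(z)=\arg\{u+K(z)\}\to\pi/2$, so the constant is zero.

For general $Q$, replace $V_l$ by $\max(-n,\min(V_l,n))$. The corresponding means converge to $Y$ almost surely, and $F_n\to F$ locally uniformly. By Hurwitz's theorem and R₃, $z_n(u,t)\to z(u,t)$. Bounded convergence gives (2.2).

Finally, put $u=x+i\varepsilon$ and let $\varepsilon\downarrow0$. The left side of (2.2) tends to $\pi\{1-\mathscr M_\theta(x)\}$. If $z(x,t)$ exists, then $z(u,t)\to z(x,t)$ by R₃. If it does not, R₂ shows that the continuous function $\varepsilon\mapsto\arg\{z(u,t)-u\}$ has no limit point in $(0,\pi)$. It therefore converges to $0$ or to $\pi$. Bounded convergence yields (2.1). □

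Müntz's theorem now has two consequences.

**R₄.** *Suppose that $\tilde{\mathscr M}_\theta(x)=\mathscr M_\theta(x)$ for all $\theta\in\Theta$. Whenever $z(x,t)$ exists, so does $\tilde z(x,t)$, and $\tilde a(x,t)=a(x,t)$.*

The two angles agree for almost every $t$. Choose $t_n\to t$ among these values. By R₃, $\tilde a(x,t_n)\to a(x,t)\in(0,\pi)$, and R₂ applies.

**R₅.** *Let $0<p<1$. Then $\mathscr M_\theta(x)=p$ for all $\theta\in\Theta$ if and only if $a(x,t)=\pi(1-p)$ for all $t$. In that case $x$ is invariant, and $\arg F=\pi(1-p)$ on the whole ray leaving $x$ in the direction $\pi(1-p)$.*

The equivalence is proved like R₄. The curve $z(x,t)$ lies on the ray and tends to infinity, so it covers an interval of the ray. The last assertion follows because $\arg F$ is real-analytic.

The next lemma says that two of the curves detect the limit of $K$ at infinity, which in turn controls all the curves.

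**LEMMA 2.** *Let $C$ be a Cauchy law and $k$ the attached point.*

(a) *If $Q\in\mathscr A(C)$, then $K\to k$ nontangentially.*

(b) *If $K\to k$ nontangentially, then for each real $x$ the point $z=z(x,t)$ exists for $t$ near $1$, and both $z/r$ and $dz/dr$ tend to $x+k$ as $t\to1$.*

(c) *If $a(x_j,t)\to\arg(x_j+k)$ as $t\to1$ for two points $x_1<x_2$, then $K\to k$ nontangentially.*

PROOF. By Lindelöf's theorem for the bounded function $1/(K+i)$, it suffices in (a) and (c) to find the limit of $K$ along one ray.

(a) Frullani's integral gives

$$\Phi(iy)-\log(iy)=\int_0^\infty\{1-q(-s/y)\}\,e^{-s}\,\frac{ds}s.\tag{2.3}$$

Since $|1-q(\tau)|/|\tau|$ is bounded, the right side is $\{\lambda+i\mu+o(1)\}/y$. Hence $F(iy)=iy+k+o(1)$.

(b) With $z=x+r\eta$, equation (1.3) reads $\eta=x+K(x+r\eta)$. As $r\to\infty$, the right side tends to $x+k$ locally uniformly for $\eta\in\mathbb H$. By Hurwitz's theorem there is a solution $\eta\to x+k$. Cauchy's estimates give $K'(z)=o(1/|z|)$ nontangentially, so $dz/dr=(x+K)/(1-rK')\to x+k$.

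(c) Put $c_j=\arg(x_j+k)$, so that $c_1>c_2$, and $c=(c_1+c_2)/2$. By R₂ and R₃, for $t$ near $1$ the point $z(x_j,t)$ describes a continuous curve $\Gamma_j$ tending to infinity, along which $\arg z\to c_j$. The function

$$\Psi(z)=\Phi(z)-\log(z+k)\tag{2.4}$$

tends to zero nontangentially. On $\Gamma_j$,

$$\operatorname{Im}\Psi(z)=-\arg\Bigl(1+\frac{x_j+k}{z-x_j}\Bigr)=o(1/|z|),$$

because the fraction is $O(1/|z|)$ and its argument tends to zero.

Choose $0<\delta<(c_1-c_2)/4$ so that the sector $S=\{c_2-\delta\le\arg z\le c_1+\delta\}$ lies in $\mathbb H$. Discard initial arcs so that $|\arg z-c_j|<\delta$ on $\Gamma_j$. For large $R$, let $D$ be the component of $\{z\in\mathbb H:|z|>R\}\setminus(\Gamma_1\cup\Gamma_2)$ that contains the points with $|\arg z-c|<\delta$. Both curves join the circle $|z|=R$ to infinity, so $D\subset S$.

For $\gamma>1$ close to $1$, the harmonic functions

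$$B_1=-\operatorname{Im}(1/z),\qquad B_2=\operatorname{Re}\,(e^{-ic}z)^{-\gamma}$$

are positive on $S$, and comparable there to $|z|^{-1}$ and $|z|^{-\gamma}$. Given $\varepsilon>0$, we can choose first $R$ and then $A$ so that $|\operatorname{Im}\Psi|\le\varepsilon B_1+AB_2$ on $\partial D$. All these functions vanish at infinity in $S$, so the inequality holds in $D$.

Thus $\operatorname{Im}\Psi=o(1/|z|)$ for $|\arg z-c|<\delta$. The gradient estimate for harmonic functions gives $\Psi'=o(|z|^{-2})$ on the ray $\arg z=c$. Integration from infinity gives $\Psi=o(1/|z|)$ there, and so $K=(z+k)e^\Psi-z\to k$ along that ray. □

## 3. Sets of points that determine the parameter

We compare two laws through an analytic function that is nearly real on several curves. The following lemma shows that this restricts the directions of the curves.

**LEMMA 3.** *Let $h\not\equiv0$ be analytic in $\mathbb H$, with $h=O(1/|z|)$ nontangentially. Consider any family of $C^1$ curves*

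$$\Gamma_j=\{\rho e^{ig_j(\rho)}:\rho\ge\rho_j\}\subset\mathbb H,$$

*where the limits $c_j=\lim_{\rho\to\infty}g_j(\rho)$ exist, lie in $(0,\pi)$ and are distinct. Suppose that $|\operatorname{Im}h|\le o(1)|h|$ along each curve. Then there is $\kappa\ge1$ such that $\kappa(c_j-c_l)\in\pi\mathbb Z$ for all $j,l$.*

PROOF. Take two of the curves, with $c_1>c_2$, and put

$$\Omega=\{\rho e^{i\phi}:\rho>R,\ g_2(\rho)<\phi<g_1(\rho)\}.$$

Choose $R$ so large that $g_2<g_1$ on $[R,\infty)$, that $|h|<1$ on $\bar\Omega$, and that $|\operatorname{Im}h|\le|h|/2$ on the two sides of $\Omega$. We also require that $h$ have no zero on the closed circular arc of $\partial\Omega$.

*The zeros of $h$ in $\bar\Omega$ are finite in number.* The function $f=h^2$ has nonnegative real part on the two sides, is bounded away from zero on the arc, and tends to zero at infinity. Hence, for a small half-disc $\Delta=\{\operatorname{Re}w<0,\ |w|<\eta_0\}$, the map $f:\Omega\cap f^{-1}(\Delta)\to\Delta$ is proper. It takes every value in $\Delta$ the same finite number $N\ge0$ of times, counted with multiplicity.

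Every zero $z_0\in\bar\Omega$ of $h$ is a limit, as $\eta\downarrow0$, of solutions of $f=-\eta$ lying in $\Omega$. For an interior zero this is clear. For a zero on a side, write $f(z)=b(z-z_0)^{2m}+\cdots$ with $b\neq0$. The nearby solutions approach $z_0$ from the directions $\omega$ with $b\omega^{2m}<0$. These directions come in opposite pairs, and none is tangent to the side, since $\operatorname{Re}f\ge0$ there. So one of them points into $\Omega$. It follows that $h$ has at most $N$ zeros in $\bar\Omega$. Increase $R$ so that it has none.

*The argument of $h$ is bounded in $\Omega$.* Take a continuous branch $L=-\log h$ on $\bar\Omega$. Then $\operatorname{Re}L>0$, and $\operatorname{Re}L\to\infty$ at infinity. On each side, $\operatorname{Im}L$ stays within $\pi/6$ of a fixed multiple of $\pi$ and converges to that multiple. Hence $|\operatorname{Im}L|\le A$ on $\partial\Omega$ for some $A$.

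Because $L$ is open and tends to infinity, $\partial L(\Omega)\subset L(\partial\Omega)$. The connected set $\{\operatorname{Re}w<0\}\cup\{|\operatorname{Im}w|>A\}$ thus avoids $\partial L(\Omega)$. It is not contained in $L(\Omega)$, so it is disjoint from $L(\Omega)$. Therefore $|\operatorname{Im}L|\le A$ in $\Omega$.

*The rate of decay of $h$.* Choose real $\kappa$ and $\beta$ so that $\operatorname{Im}L-\kappa\arg z-\beta$ tends to zero along both sides. Then $\kappa(c_1-c_2)\in\pi\mathbb Z$. This harmonic function is bounded, so by the Phragmén–Lindelöf principle it tends to zero uniformly at infinity in $\Omega$. On every ray with $c_2<\arg z<c_1$, the gradient estimate now gives $zL'(z)\to\kappa$, and consequently

$$-\frac{\log|h(z)|}{\log|z|}\to\kappa.\tag{3.1}$$

In particular, $\kappa\ge1$. By (3.1), $\kappa$ is unchanged when the pair of curves is replaced by a pair enclosing it. Any two pairs are enclosed by a common pair, so one $\kappa$ serves for all. □

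We next show that equally spaced directions do occur.

**LEMMA 4.** *Let $C$ be the standard Cauchy law and $p,d\in(0,1)$. Put $\kappa=1/d$ and $\beta=\kappa\pi(p-\frac12)$. For real $\varepsilon$ with $0<|\varepsilon|\,\Gamma(\kappa+1)<1$, the function*

$$\frac1\pi\Bigl[\frac1{1+x^2}+\varepsilon\,\Gamma(\kappa+1)\operatorname{Re}\frac{e^{i\beta}}{(1+ix)^{\kappa+1}}\Bigr]\tag{3.2}$$

*is the density of a non-Cauchy law $Q\in\mathscr A(C)$. If $C(x)\in p+d\mathbb Z$, then*

$$\mathscr P(w_1V_1+\dots+w_nV_n\le x)=C(x)\tag{3.3}$$

*for all $n$ and all nonnegative weights with sum $1$. At these points $\mathscr M_\theta(x)=Q(x)=C(x)$ for all $\theta>0$.*

PROOF. Since $\kappa>1$, the function (3.2) is positive and integrable. It is the inverse Fourier transform of

$$q(\tau)=e^{-\tau}(1+\varepsilon e^{i\beta}\tau^\kappa)\quad(\tau\ge0),\qquad q(-\tau)=\overline{q(\tau)}.$$

So it is the density of a law in $\mathscr A(C)$ different from $C$, and such a law cannot be Cauchy.

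For $\tau\ge0$, the weighted mean has characteristic function

$$e^{-\tau}\prod_{l=1}^n(1+\varepsilon w_l^\kappa e^{i\beta}\tau^\kappa)=e^{-\tau}\Bigl(1+\sum_{j=1}^ns_je^{ij\beta}\tau^{j\kappa}\Bigr),$$

with real $s_j$. By the inversion formula, its df at $x$ exceeds $C(x)$ by

$$-\frac1\pi\sum_js_j\Gamma(j\kappa)\operatorname{Im}\frac{e^{ij\beta}}{(1+ix)^{j\kappa}}=\frac1\pi\sum_j\frac{s_j\Gamma(j\kappa)}{(1+x^2)^{j\kappa/2}}\,\sin\frac{j\pi\{C(x)-p\}}d.$$

This proves (3.3). Finally, $\sum_{l\le n}W_lV_l/\sum_{l\le n}W_l\to Y$ almost surely. The last assertion follows by conditioning on the weights, since $\mathscr M_\theta$ is continuous. □

For example, $p=\frac12$ and $d=\frac14$ give the densities

$$\frac1\pi\Bigl[\frac1{1+x^2}+b\,\frac{1-10x^2+5x^4}{(1+x^2)^5}\Bigr],\qquad0<|b|<1.$$

All their weighted means have quartiles $-1,0,1$. The choice $d=1/100$ fixes all 99 percentiles.

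We can now state the main result.

**THEOREM 1.** *Let $C$ be a Cauchy law and $X\subset\mathbb R$.*

(i) *Suppose that $C(X)$ is not a lattice set. If $Q\in\mathscr A(C)$, $\tilde Q\in\mathscr Q$ and*

$$\tilde{\mathscr M}_\theta(x)=\mathscr M_\theta(x)\qquad\text{for all }x\in X,\ \theta\in\Theta,$$

*then $\tilde Q=Q$.*

(ii) *Suppose that $C(X)$ is a lattice set. Then $\mathscr A(C)$ contains a continuum of non-Cauchy laws $Q$, with positive analytic densities, such that $\mathscr M_\theta(x)=Q(x)=C(x)$ for all $x\in X$ and $\theta>0$. In particular, the conclusion of* (i) *fails.*

PROOF. Part (ii) is Lemma 4, after a change of location and scale and, if necessary, a subdivision of the step $d$.

In (i), the set $X$ has at least three points. Let $x\in X$. By Lemma 2(a) and (b), $z=z(x,t)$ exists for $t$ near $1$ and describes a curve $\Gamma_x$ of the kind considered in Lemma 3, with direction $c_x=\arg(x+k)$. By R₄, $\tilde z=\tilde z(x,t)$ also exists and

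$$\arg(\tilde z-x)=\arg(z-x)\to c_x.\tag{3.4}$$

Lemma 2(c) now shows that $\tilde K\to k$ nontangentially. By Lemma 2(b), $\tilde z/r\to x+k$.

Subtracting the two equations (1.3), we get

$$\tilde z-z=r\{\tilde K(\tilde z)-\tilde K(z)\}+r\{\tilde K(z)-K(z)\}.$$

On the segment from $z$ to $\tilde z$ we have $\tilde K'=o(1/r)$, so the first term on the right is $o(1)(\tilde z-z)$. Define $h(z)=\{\tilde K(z)-K(z)\}/z$ on $\mathbb H$. Then, along $\Gamma_x$,

$$h(z)=\frac{1+o(1)}r\cdot\frac{\tilde z-z}{z-x}.$$

The last fraction is real by (3.4). Hence $|\operatorname{Im}h|\le o(1)|h|$ along every $\Gamma_x$, $x\in X$. Also $h=o(1/|z|)$ nontangentially.

If $h\not\equiv0$, Lemma 3 and (1.2) give $\kappa\{C(x)-C(x')\}\in\mathbb Z$ for all $x,x'\in X$, contrary to the hypothesis. So $\tilde F=F$, and $\tilde Q=Q$. □

## 4. Applications to the characterization of the Cauchy law

The first application describes the invariant points of an arbitrary law in $\mathscr Q$, with no further assumption on its tails. By R₅, invariance need only be checked for $\theta\in\Theta$.

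**THEOREM 2.** *Let $Q\in\mathscr Q$.*

(i) *If $Q$ has at least two invariant points, there is a Cauchy law $C$ such that every invariant point $x$ has level $C(x)$.*

(ii) *If $Q$ is not Cauchy, its set of invariant levels is empty or has the form $(p+d\mathbb Z)\cap(0,1)$, $d>0$.*

(iii) *Every nonempty set of this form is the set of invariant levels of a non-Cauchy law.*

*Hence three invariant points of levels $p_1<p_2<p_3$ force $Q$ to be Cauchy if and only if $(p_2-p_1)/(p_3-p_2)$ is irrational.*

PROOF. (i) Distinct invariant points have distinct levels. Otherwise all points between them would be invariant with that level, and by R₅, $\arg F$ would be constant on an open set.

Let $x_1<x_2$ be invariant, with levels $p_1<p_2$, and let $C$ be the Cauchy law with $C(x_j)=p_j$. By R₅ and Lemma 2(c), $K\to k$ nontangentially. By Lemma 2(b), $a(x,t)\to\pi\{1-C(x)\}$ for every $x$. Thus an invariant point $x$ has level $C(x)$.

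(ii) A single level is a set of the stated form, so suppose that the set $X$ of invariant points has at least two elements. On $X$, the laws $Q$ and $C$ give the same values $\mathscr M_\theta(x)$. Since $Q\ne C$, Theorem 1(i), applied to the pair $(C,Q)$, shows that $C(X)$ is a lattice set. It is therefore finite.

Choose $x_1<x_2$ in $X$ with the smallest difference $d=p_2-p_1$ of levels, and put $c_j=\pi(1-p_j)$. The ray leaving $x_j$ in the direction $c_j$ is the part in $\mathbb H$ of the ray $\arg(z+k)=c_j$. By R₅, the function $\Psi$ of (2.4) is real on both rays.

For large $R$, the variable

$$\xi=\{e^{-ic_2}(z+k)\}^{-1/d}$$

maps the region $c_2\le\arg(z+k)\le c_1$, $|z+k|>R$, onto a half-disc without its centre. As a function of $\xi$, $\Psi$ is real on the diameter and tends to zero at the centre. Schwarz reflection gives

$$\Psi=\sum_{j\ge1}b_j\xi^j,\qquad b_j\in\mathbb R,$$

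where the series converges for $|\xi|<R^{-1/d}$. By analytic continuation, this identity holds on the whole connected set $\{z\in\mathbb H:|z+k|>R\}$.

Now let $C(x)\in p_1+d\mathbb Z$, and consider the ray leaving $x$ in the direction $\pi\{1-C(x)\}$. On it $\xi$ is real. So $\operatorname{Im}\Psi$ vanishes on its far part, and by analyticity on all of it. Consequently $(z-x)/F(z)$ is positive on the ray, and by R₂ it takes every value $t\in(0,1)$. Thus $a(x,t)=\pi\{1-C(x)\}$ for all $t$, and $x$ is invariant. All elements of $(p_1+d\mathbb Z)\cap(0,1)$ are therefore levels, and the minimality of $d$ leaves room for no others.

(iii) We may take $p,d\in(0,1)$; for a singleton $\{p\}$, choose $d>\max(p,1-p)$. The law in Lemma 4 has all the required levels. For this law, (2.3) and analytic continuation give

$$\Psi(z)=-\varepsilon\,\Gamma(\kappa)\{e^{-i\pi(1-p)}(z+i)\}^{-\kappa}.$$

By Lemma 2 and R₅, an invariant point $x$ has level $C(x)$, and $\Psi$ is real on the corresponding ray. This requires $C(x)\in p+d\mathbb Z$. □

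The second application concerns prescribed points, with $C$ unknown. Call $\{x_1,\dots,x_5\}$ *generic* if the cross-ratios of $(x_1,x_2,x_3,x_4)$ and $(x_1,x_2,x_3,x_5)$ are algebraically independent over the rationals. Almost every five-point set is generic. So is $\{0,1,2,e,e^{\sqrt2}\}$, by the Lindemann–Weierstrass theorem.

**THEOREM 3.** *Let $X$ be a generic five-point set.*

(i) *If $Q\in\mathscr Q$ and $\mathscr M_\theta(x)=Q(x)\in(0,1)$ for all $x\in X$, $\theta\in\Theta$, then $Q$ is Cauchy.*

(ii) *If $Q\in\mathscr A(C)$ for some Cauchy $C$, the values $\mathscr M_\theta(x)$, $x\in X$, $\theta\in\Theta$, determine $Q$ within $\mathscr Q$.*

*For every set $X$ of at most four points both statements are false, even if all $\theta>0$ are used.*

PROOF. Suppose that $C(x_j)=p+n_jd$ for $j=1,\dots,5$, with integers $n_j$. By (1.2),

$$\frac{x_j+k}{x_j+\bar k}=e^{-2\pi ip}s^{n_j},\qquad s=e^{-2\pi id}.$$

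Möbius maps preserve cross-ratios, so both cross-ratios lie in the field generated by $s$. This field has transcendence degree at most one. Thus, for generic $X$, no Cauchy law makes $C(X)$ a lattice set. Statement (i) now follows from Theorem 2, and (ii) from Theorem 1(i).

Let $x_1<x_2<x_3<x_4$. The number $\gamma_j=\pi\{C(x_{j+1})-C(x_j)\}$ is the angle under which $[x_j,x_{j+1}]$ is seen from $w=\mu+i\lambda$. By the angle bisector theorem, $\gamma_1=\gamma_2$ when

$$\frac{|w-x_1|}{|w-x_3|}=\frac{x_2-x_1}{x_3-x_2}.$$

In $\mathbb H$ this locus is a semicircle or a vertical half-line, with one end at $x_2$. Along it, $\gamma_3/\gamma_2$ is continuous and positive, and tends to zero as $w\to x_2$. It therefore takes a rational value. For the corresponding $C$, the set $C(X)$ is a lattice set, and Theorem 1(ii) supplies the counterexamples. □

Some condition on the five points is necessary, since Lemma 4 provides arbitrarily large finite sets that fail. Nor can the set of masses be made finite.

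**PROPOSITION 1.** *For any finite sets $X\subset\mathbb R$ and $T\subset(0,\infty)$, there is a non-Cauchy law with a positive density that satisfies (0.1) for all $x\in X$, $\theta\in T$.*

PROOF. Let $C$ be standard, and let $b=(b_2,\dots,b_N)$ be complex, with $|b_j|<2^{-j}/j!$. As in Lemma 4, the function $e^{-\tau}(1+\sum b_j\tau^j)$, $\tau\ge0$, defines a law $Q\in\mathscr A(C)$ with a positive density. This law is not Cauchy when $b\ne0$. Put $\mathscr M_0=Q$, which corresponds to $W_1=1$. For $\theta\ge0$,

$$\mathscr M_\theta(x)-C(x)=-\frac1\pi\operatorname{Im}\int_0^\infty e^{-(1+ix)\tau}\Bigl[\mathscr E\prod_l\Bigl\{1+\sum_jb_j(W_l\tau)^j\Bigr\}-1\Bigr]\frac{d\tau}\tau.$$

The expansion of the bracket in powers of $b$ is absolutely dominated by $e^{\tau/2}-1$. So the left side is a real-analytic function of $b$. It vanishes at $0$, and its linear part is

$$-\frac1\pi\sum_j\Gamma(j)\,m_j(\theta)\operatorname{Im}\frac{b_j}{(1+ix)^j},\qquad m_j(\theta)=\mathscr E\sum_lW_l^j=\frac{\Gamma(\theta+1)\Gamma(j)}{\Gamma(\theta+j)}.$$

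We claim that, for large $N$, these real linear forms, indexed by $X\times(T\cup\{0\})$, are independent. The spaces of linear relations decrease with $N$. So if the claim failed, there would be real $\gamma_{x,\theta}$, not all zero, with

$$\sum_{x,\theta}\gamma_{x,\theta}\,m_j(\theta)(1+ix)^{-j}=0\qquad\text{for all }j\ge2.$$

Among the nonzero terms, select those with the smallest $|x|$, and among these the smallest $\theta$. Since $m_j(\theta)\sim\Gamma(\theta+1)j^{-\theta}$, they dominate as $j\to\infty$. A single dominant term cannot cancel. Two dominant terms come from $\pm x\ne0$. They could cancel only if $e^{2ij\arctan x}$ converged, which it does not. This proves the claim.

Take $N$ so large that, in addition, there are more real unknowns than equations. The implicit function theorem gives a small $b\ne0$ for which $\mathscr M_\theta(x)=C(x)$ on $X\times(T\cup\{0\})$. □

We finally show that Theorems 1 and 3 hold for Pitman–Yor processes with a fixed discount $\sigma\in(0,1)$ and varying $\theta>0$. Replace the logarithmic moment in $\mathscr Q$ by $\int|v|^\sigma Q(dv)<\infty$, and put

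$$\Phi(z)=\frac1\sigma\log\int(z-v)^\sigma Q(dv),\qquad F=e^\Phi.$$

Then $Y$ exists and (1.1) holds; see James, Lijoi and Prünster (2008). The continuity of $\mathscr M_\theta$ and Lemma 4 are proved as before. The remaining properties of $F$ that we used are checked as follows.

The integrand lies in the cone $0<\arg w<\pi\sigma$, so $F$ maps $\mathbb H$ into $\mathbb H$. Dominated convergence gives $F(z)/z\to1$, as well as convergence under truncation. For bounded support, $K$ is again analytic at infinity, and a Cauchy law again has $F=z+k$. The derivative of $F^\sigma$ is a generalized Stieltjes transform of $Q$ of order $1-\sigma$, so $F$ determines $Q$. The second limit in R₂ follows from

$$|F(z)|^\sigma\ge\cos(\pi\sigma/2)\int|z-v|^\sigma Q(dv).$$

Lastly, Lemma 2(a) follows when (2.3) is replaced by

$$\Bigl\{\frac{F(iy)}{iy}\Bigr\}^\sigma-1=\frac\sigma{\Gamma(1-\sigma)}\int_0^\infty\{1-q(-s/y)\}\,e^{-s}\,\frac{ds}{s^{1+\sigma}}.$$

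With these changes, the proofs of Theorem 1, Theorem 2(i)–(ii) and Theorem 3 apply as written.
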